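\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\lmo}{LMO}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Exact linear minimization is no slower than projection\\ in every fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Woodstock conjectured that, in finite dimension, the optimal cost $L(0)$ of exact linear minimization over a compact convex set is $\mathcal O(P)$, where $P$ is the optimal cost of projection. This article proves $L(0)\leq c_nP$ for every compact convex subset of $\RR^n$, with $c_n$ depending only on $n$. Algorithms may use real arithmetic, comparisons, Euclidean norms, symmetric eigendecompositions, and singular value decompositions. In fact, either no finite algorithm projects onto the set, or the two costs agree up to the factor $c_n$. The sets of the second kind are characterized, and their common complexity is determined. The only one with a $C^2$ boundary is the Euclidean ball.
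\end{abstract}

\section{Introduction}

\begin{notation}
Throughout, $n\geq2$ and $C$ is a nonempty compact convex subset of $\RR^n$. Its projection operator is $\proj_C$, its distance function is $d$, and $\lmo_C(x)$ is the set of minimizers of $\scal{\cdot}{x}$ over $C$. Define the convex functions
\[
h(x)=\max_{c\in C}\scal{c}{x},\qquad
\psi(x)=\max_{c\in C}\Big(\scal{c}{x}-\tfrac12\|c\|^2\Big)=\tfrac12\|x\|^2-\tfrac12d(x)^2 .
\]
Then $\lmo_C(x)=\partial h(-x)$ and $\proj_C=\nabla\psi$ (see \cite{BC}).
\end{notation}

\begin{assumption}\label{as:1}
An \emph{algorithm} is a finite computation tree with input $x\in\RR^n$. The tree may depend on $C$. At unit cost, a node loads a real constant, performs one of $+,-,\times,\div$, branches on the sign of a number, or returns the output. At cost $k$, a node computes the $j$th smallest eigenvalue of a symmetric $k\times k$ matrix of previously computed numbers. Let $P$ be the least worst-case cost of computing $\proj_C(x)$, and let $L(0)$ be that of computing a point of $\lmo_C(x)$. Each is $\infty$ if no algorithm exists.
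\end{assumption}

The norm $\|v\|$ is the largest eigenvalue of $\big(\begin{smallmatrix}0&v^\top\\v&0\end{smallmatrix}\big)$. Hence Assumption~\ref{as:1} provides norms and, through Gaussian elimination, QR, spectral, and singular value decompositions. It covers exact projection onto polytopes, Euclidean balls, $\ell_{1,2}$ balls, the spectrahedron, and the nuclear and spectral norm balls. Square roots of arbitrary positive numbers are not among the instructions.

Frank--Wolfe methods rest on the premise that linear minimization is the cheaper of the two oracles. The evidence for this has mostly been gathered one set at a time \cite{CP}. Woodstock \cite{W} gave a general comparison: for large $\lambda$, the point $\proj_C(-\lambda x)$ is an approximate linear minimizer over any $C$. Hu \cite{Hu} extended this to inexact projections. For polytopes, it is also shown in \cite{W} that the point is an exact minimizer for a suitable $\lambda$, which depends on $x$. For general sets, \cite{W} conjectures that $L(0)$ is $\mathcal O(P)$ whenever the dimension is finite.

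The main result of this article (Theorem~\ref{t:main}) proves the conjecture under Assumption~\ref{as:1}, with an implied constant that depends on the dimension alone. It also proves a converse. For every $C\subset\RR^n$,
\[
\text{either}\qquad P=\infty\qquad\text{or}\qquad c_n^{-1}P\leq L(0)\leq c_nP .
\]
In the second case, both costs are comparable to the logarithm of the number of algebraic pieces of $\psi$, which can be arbitrarily large. The bound holds for all inputs, including those with several minimizers. No claim is made that $c_n$ stays bounded as $n$ grows.

The difficulty lies in taking the limit $\lambda\to\infty$ cheaply. A program of length $P$ can have degree exponential in $P$, so running it with a symbolic $\lambda$ may require exponentially many terms. This is the basic obstacle in the theory of border complexity \cite{Bu}. The proof below does not simulate the projection algorithm. It shows that the existence of such an algorithm, however long, forces every piece of $\psi$ to have degree at most $2^{n-1}n!$. The limit is then taken one piece at a time, and a new algorithm is built from the result.

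The ingredients have several sources. Keeping track of the reality of all conjugates of a computed quantity goes back to Hilbert's study of geometric constructions \cite[Ch.~VII]{Hi}. Galois-theoretic obstructions for nearest-point problems, which concern the degrees of the roots extracted, are studied in \cite{Du}. The level sets of $d$ turn out to be piecewise \emph{Dupin} hypersurfaces, in analogy with the theorem that taut submanifolds are Dupin \cite{Pi}. Proper Dupin hypersurfaces are algebraic \cite{CCJ}, and Wiesendorf \cite{Wi} recently bounded their degree in terms of the dimension. The variant needed here is proved directly. The algorithm uses the point location method of Chazelle and Sharir \cite{CS} and symbolic perturbation \cite{Ya}. What is claimed as new is the comparison of the two complexities and its consequences for projection algorithms.

\section{Comparing the two exact complexities}

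A nonzero polynomial $q\in\RR[x_1,\ldots,x_n,t]$ is \emph{real-rooted} if, for every $x\in\RR^n$, the polynomial $q(x,\cdot)$ is zero or has only real roots. By Hurwitz's theorem, a nonzero limit of univariate polynomials of bounded degree with only real roots has only real roots. It therefore suffices to check the condition for a dense set of $x$. In particular, factors and products of real-rooted polynomials are real-rooted.

Let $f\colon\RR^n\to\RR$ be continuous, and suppose that $Q(x,f(x))\equiv0$ for some polynomial $Q\neq0$. Call $f$ \emph{totally real} if $Q$ can be chosen real-rooted. A \emph{piece} of $f$ is an irreducible polynomial $q$, taken up to scaling, such that $q(x,f(x))=0$ on a nonempty open set. Let $M(f)$ be the number of pieces. Let $\mathcal B_f\subset\RR[x]\setminus\{0\}$ consist of their leading coefficients, discriminants, and pairwise resultants with respect to $t$.

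\begin{lemma}\label{l:pieces}
If a piece $q$ and a polynomial $F$ vanish on the graph of $f$ over the same nonempty open set, then $q$ divides $F$. In particular, every piece divides $Q$. The product of the pieces vanishes on the whole graph. On a connected open set where no member of $\mathcal B_f$ vanishes, $f$ is analytic and is the $j$th smallest real root of $q(x,\cdot)$, for a fixed $j$ and a fixed piece $q$. Hence $f$ is semialgebraic.
\end{lemma}
\begin{proof}
A piece must involve $t$. If $q$ does not divide $F$, then the ideal $(q,F)$ contains a nonzero element of $\RR[x]$, and this cannot vanish on an open set. Every nonempty open set has a nonempty open subset over which one irreducible factor of $Q$ vanishes on the graph. So the product of the pieces vanishes on the graph over a dense set, and hence everywhere. Over a connected open set as in the statement, the real roots of this product are simple and form analytic functions with disjoint graphs. By continuity, $f$ is one of them. The graph of $f$ is the closure of finitely many such semialgebraic graphs.
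\end{proof}

The first step is to see what an algorithm can compute. Let $\overline K$ be an algebraic closure of $K=\RR(x_1,\ldots,x_n)$, and let $\mathbb T\subset\overline K$ be the set of roots of real-rooted polynomials. Then
\begin{equation}\label{e:T}
\begin{gathered}
\mathbb T\text{ is a field that contains $K$ and}\\
\text{the eigenvalues of every symmetric matrix over }\mathbb T.
\end{gathered}
\end{equation}
Indeed, let $q_1,\ldots,q_m$ be real-rooted, and let $A(z_1,\ldots,z_m)$ be a symmetric matrix of real polynomials. Multiply $\det(tI-A(z))$ over all tuples $z$ in which $z_i$ is a root of $q_i$, counted with multiplicity. By symmetry the product lies in $K[t]$. At any real $x$ where no leading coefficient of a $q_i$ vanishes, it is a product of characteristic polynomials of real symmetric matrices. So it becomes real-rooted once denominators are cleared. Matrices of size one give sums and products, and reversing the coefficients of a polynomial gives reciprocals.

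\begin{proposition}\label{p:lower}
If $P<\infty$, then $\psi$ is totally real and $P\geq1+\log_3M(\psi)$. If $L(0)<\infty$, then $h$ is totally real and $L(0)\geq1+\log_3M(h)$.
\end{proposition}
\begin{proof}
Take an algorithm of cost $T$ with output $v(x)$. For projection, put $f=\psi$ and $\phi(x,v)=\scal{v}{x}-\frac12\|v\|^2$. For linear minimization, put $f(x)=h(-x)$ and $\phi(x,v)=-\scal{v}{x}$. In both cases $f(x)=\phi(x,v(x))$.

A \emph{formal run} executes the tree in $\overline K$ on the indeterminates $x_i$. It takes an arbitrary branch at each test and an arbitrary root of the characteristic polynomial at each eigenvalue node. Runs that divide by zero are discarded. A node of cost $k$ offers at most $3^k$ choices, so there are at most $3^{T-1}$ formal runs. By \eqref{e:T}, each yields an element $\phi(x,v)\in\mathbb T$, whose irreducible polynomial is therefore real-rooted.

The set of inputs reaching a leaf is semialgebraic, and so are the functions computed on it. Hence a dense subset of $\RR^n$ is covered by open balls on which the path is constant and all computed functions are analytic. On such a ball, these functions generate a finite extension of $K$. Embedding it in $\overline K$ over $K$ gives a formal run. Thus $f$ is a root, on the ball, of one of the at most $3^{T-1}$ irreducible polynomials above. By continuity their product vanishes on the graph of $f$, and Lemma~\ref{l:pieces} finishes the proof.
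\end{proof}

Total reality is a strong constraint on a distance function. Suppose that $\psi$ is totally real. Outside $C$, write $u=\nabla d=(x-\nabla\psi)/d$. The principal curvatures of a level set of $d$ are the eigenvalues of $\nabla^2d$ on $u^\perp$. Let $\Omega$ consist of the points outside $C$ at which no member of $\mathcal B_\psi$ vanishes and near which the number of distinct principal curvatures is constant. This set is open, semialgebraic, and dense in $\RR^n\setminus C$. On $\Omega$, the principal curvatures are analytic and have locally constant multiplicities.

We use a classical fact (see \cite[Ch.~2]{CR} and \cite[Proposition~24]{CCJ}). Let $\kappa$ be a principal curvature of constant multiplicity $m$ on a hypersurface. If $m=1$, assume that $\kappa$ has zero derivative along its principal direction. Then the eigenspaces of $\kappa$ are tangent to a foliation by open subsets of $m$-spheres or $m$-planes, and $\kappa$ is constant on each leaf.

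\begin{proposition}\label{p:circles}
Suppose that $\psi$ is totally real. In $\Omega$, each principal curvature has zero derivative along its own principal directions. Through each point of $\Omega$ pass $n-1$ arcs of circles or lines with mutually orthogonal tangents. On each arc, $d(z)$ and $u(z)-\kappa z$ are constant, for some $\kappa\in\RR$.
\end{proposition}
\begin{proof}
By the fact just quoted, it suffices to prove the first assertion for a simple principal curvature $\kappa$. The arcs can then be chosen inside the leaves.

Let $e$ be a unit principal vector for $\kappa$ at $z_0\in\Omega$, and suppose that $\partial_e\kappa(z_0)\neq0$. After moving $z_0$ slightly, also $\kappa(z_0)\neq0$. Near $z_0$, $\psi$ is a simple root of a piece $q$, so $\nabla\psi=-\nabla_xq/\partial_tq$ is rational in $(x,\psi)$. Moreover $d=\|x-\nabla\psi\|$. By \eqref{e:T}, there is a real-rooted polynomial $r$ with $r(x,\scal{e}{u(x)})=0$ near $z_0$.

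Parametrize the level set through $z_0$ analytically by $z(s)$, with $z(0)=z_0$, and put
\[
\Phi(s,t)=z(s)+t\,u(z(s)),\qquad G(s,t)=\scal{e}{u(z(s))}.
\]
The field $u$ is constant along normal rays, so
\begin{equation}\label{e:id}
r(\Phi(s,t),G(s,t))=0
\end{equation}
for small $s$ and $t$. The left side is a polynomial in $t$. Hence \eqref{e:id} holds for every $t$.

Let $t_0=-1/\kappa(z_0)$. At $(0,t_0)$, the kernel of $D\Phi$ is spanned by the vector corresponding to $(e,0)$. Near this point, $\det D\Phi$ is $1+t\kappa$ times a nonvanishing function, so its derivative along the kernel is nonzero. Choose real analytic coordinates $(a,b)\in\RR\times\RR^{n-1}$ centered at $(0,t_0)$, and affine coordinates in the target, such that $\Phi(a,b)=(\varphi(a,b),b)$. Then $\varphi_a(0)=0$ and $\varphi_{aa}(0)\neq0$. By the analytic Morse lemma with parameters, we may assume that
\[
\Phi(a,b)=(\varphi_0(b)\pm a^2,\,b).
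\]
At the origin, $\partial_a$ spans the kernel of $D\Phi$. So $G_a(0)$ is a nonzero multiple of $\scal{e}{\nabla^2d(z_0)e}=\kappa(z_0)$.

Identity \eqref{e:id} extends to complex $(a,b)$ near the origin. Take $a=i\alpha$, with $\alpha>0$ and $b$ small and real. The points $\Phi(i\alpha,b)$ are real and fill an open subset of $\RR^n$. However,
\[
\operatorname{Im}G(i\alpha,b)=\alpha\big(G_a(0,b)+\mathcal O(\alpha^2)\big)\neq0 .
\]
Since $r$ is real-rooted, $r(x,\cdot)$ is zero for all $x$ in this open set. Thus $r=0$, a contradiction.
\end{proof}

These arcs bound the degrees of the pieces. The next lemma rests on Cartan's observation that the fundamental forms of a variety at a general point are closed under differentiation \cite{GH}. Related arguments bound the degrees of Fano manifolds \cite{Hw}.

\begin{lemma}\label{l:jets}
Let $W$ be a finite-dimensional space of analytic functions on an open ball $U\subset\RR^n$, and let $m_1,\ldots,m_n\geq0$ be integers. Suppose that through every $y\in U$ pass $n$ analytic arcs with linearly independent tangents, such that each $f\in W$ either vanishes identically on the $i$th arc or vanishes along it to order at most $m_i$ at $y$. Then $\dim W\leq\prod_i(m_i+1)$.
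\end{lemma}
\begin{proof}
Let $W_j(y)$ consist of the $f\in W$ whose derivatives of order less than $j$ vanish at $y$. This is the kernel of a matrix that is analytic in $y$. By Baire's theorem, we can fix $y$ at which all of these matrices have their maximal rank. Let $I_j$ be the space of degree-$j$ Taylor terms at $y$ of members of $W_j(y)$. By analyticity, $\dim W=\sum_j\dim I_j$.

We claim that $\partial_vI_j\subset I_{j-1}$ for every $v\in\RR^n$ and $j\geq1$. Since the rank is locally constant, any $f_0\in W_j(y)$ extends to a differentiable family $f_s\in W_j(y+sv)$. For $|\beta|<j$, differentiating $\partial^\beta f_s(y+sv)=0$ at $s=0$ gives
\[
-\partial^\beta\dot f_0(y)=\partial^\beta\partial_vf_0(y).
\]
So $-\dot f_0\in W$ and $\partial_vf_0$ have the same Taylor polynomial of degree $j-1$. This proves the claim.

Choose linear coordinates $\xi$ at $y$ whose axes are tangent to the arcs. Suppose that a member of some $I_j$ contains a monomial $\xi^\beta$ with $\beta_i>m_i$. Differentiating away the other variables gives a member of $I_{\beta_i}$ that contains $\xi_i^{\beta_i}$. A corresponding function in $W$ vanishes along the $i$th arc to order exactly $\beta_i$, which is impossible. Hence $\bigoplus_jI_j$ lies in the span of the monomials with $\beta_i\leq m_i$ for all $i$.
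\end{proof}

\begin{proposition}\label{p:degree}
Suppose that $\psi$ is totally real, and set $D_n=2^{n-1}n!$. Then $h$ is totally real, every piece of $\psi$ or $h$ has total degree at most $D_n$, and $M(h)\leq D_nM(\psi)$.
\end{proposition}
\begin{proof}
Let $q$ be a piece of $\psi$. It vanishes on the graph over an open ball $U$ contained either in $C$ or in $\Omega$. In the first case, $q$ is $t-\frac12\|x\|^2$. In the second case, let $W$ be the space of functions $F(x,\psi(x))$ on $U$ with $\deg F\leq k$.

Along a normal line, $\psi$ is affine, so members of $W$ restrict to polynomials of degree at most $k$. Along the arcs of Proposition~\ref{p:circles}, $\psi$ is $\frac12\|x\|^2$ plus a constant. So members of $W$ restrict to polynomials of degree at most $2k$ on a line, and to trigonometric polynomials of degree at most $k$ on a circle. In both cases, a nonzero restriction vanishes to order at most $2k$. By Lemma~\ref{l:pieces}, $F$ gives the zero function exactly when $q$ divides $F$. For $k\geq\deg q$, Lemma~\ref{l:jets} therefore gives
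\[
\binom{k+n+1}{n+1}-\binom{k+n+1-\deg q}{n+1}=\dim W\leq(k+1)(2k+1)^{n-1}.
\]
Dividing by $k^n$ and letting $k\to\infty$ yields $\deg q\leq D_n$.

Let $\widehat q$ be the homogeneous part of $q$ of highest degree. It is the limit of $\lambda^{-\deg q}q(\lambda x,\lambda t)$ as $\lambda\to\infty$, so it is real-rooted by Hurwitz's theorem. As in \cite{W}, projection at a large scale approximates linear minimization:
\[
0\leq h(x)-\frac{\psi(\lambda x)}{\lambda}\leq\frac{1}{2\lambda}\max_{c\in C}\|c\|^2 .
\]
Passing to the limit in $\prod_q\lambda^{-\deg q}q(\lambda x,\psi(\lambda x))=0$ gives $\prod_q\widehat q(x,h(x))=0$. Hence $h$ is totally real, and each of its pieces divides some $\widehat q$.
\end{proof}

It remains to turn pieces of bounded degree into an algorithm. This requires finding roots with the instructions of Assumption~\ref{as:1} alone.

\begin{lemma}\label{l:roots}
Suppose that an algorithm of cost $T$, using only constants, arithmetic, and tests of equality with zero, maps every $x\in\RR^n$ to the coefficients of a nonzero polynomial $r_x$ of degree at most $T$ with only real roots. Then the roots of $r_x$ can be listed at a cost bounded in terms of $n$ and $T$.
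\end{lemma}
\begin{proof}
Continue the computation with Euclid's algorithm to find the monic squarefree part $r_0$ of $r_x$. Let $k$ be its degree, and assume $k\geq1$. Set $r_1=r_0'/k$ and compute the monic Sturm sequence
\[
r_{j-1}=(t-a_j)r_j-b_jr_{j+1}\quad(1\leq j<k),\qquad r_{k-1}=t-a_k,\qquad r_k=1 .
\]
Since $r_0$ has $k$ distinct real roots, Sturm's theorem shows that the degree drops by exactly one at each step and that every $b_j$ is positive. The recurrence identifies $r_0$ as the characteristic polynomial of the symmetric tridiagonal matrix with diagonal entries $a_j$ and off-diagonal entries $\sqrt{b_j}$ \cite{Sc}. So it suffices to compute these square roots.

So far only equality tests have been used. Carrying numerators and denominators separately, we see that the inputs following a given path form a set
\[
Y=\{x\in\RR^n\mid f_1(x)=\cdots=f_m(x)=0,\ g(x)\neq0\}.
\]
On $Y$ we have $b_j=B_1/B_2$, for polynomials with $B=B_1B_2>0$ on $Y$. The number $m$ and all degrees are bounded.

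The system $f_1=\cdots=f_m=0$, $g\neq0$, $-B\geq0$ has no real solution. By the Positivstellensatz \cite[Theorem~4.4.2]{BCR}, there are an integer $l\geq0$ and sums of squares of polynomials $s_0,s_1$ such that
\[
s_1B=s_0+g^{2l}\quad\text{on }Y.
\]
The degrees in this identity can be bounded in terms of $n$, $m$, and the degrees of the system, independently of its coefficients \cite{LPR}. Diagonalizing a Gram matrix bounds the number of squares as well. The right side is positive on $Y$, and hence so is $s_1$. Therefore
\[
\sqrt{b_j}=\frac{\sqrt{s_0+g^{2l}}}{|B_2|\sqrt{s_1}}\quad\text{on }Y.
\]
Both square roots on the right are norms of vectors of boundedly many polynomials of bounded degree.
\end{proof}

In what follows, \emph{bounded} means bounded in terms of $n$ and a degree bound $D$. Two standard facts from real algebraic geometry are needed; see \cite[Chs.~5 and~11]{BPR}.

First, a first-order formula over $\RR$ of bounded length, with arbitrary real constants, is equivalent to a Boolean combination of boundedly many polynomial inequalities of bounded degree. In particular, it can be decided at bounded cost. Call it a \emph{bounded formula}.

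Second, let $f$ have $M$ pieces, each of degree at most $D$. Then $\mathcal B_f$ has a \emph{cylindrical decomposition}. This consists of partitions of $\RR^0,\RR^1,\ldots,\RR^n$ into at most $(2M)^c$ connected semialgebraic cells, with $c$ bounded, that have the following properties.
\begin{itemize}
\item The cells of $\RR^k$ over a cell $\sigma\subset\RR^{k-1}$ are the graphs of finitely many continuous functions $\xi_1<\xi_2<\cdots$ on $\sigma$, and the bands into which these graphs cut $\sigma\times\RR$.
\item Throughout $\sigma$, each $\xi_i$ is the $j$th smallest real root of $g(x_1,\ldots,x_{k-1},\cdot)\neq0$, for a fixed $j$ and a fixed polynomial $g$ of bounded degree.
\item Each member of $\mathcal B_f$ has constant sign on each cell of $\RR^n$.
\end{itemize}
The \emph{open cells} are those obtained by choosing a band at every level. Each is defined by a bounded formula. Every other cell lies in the zero set of one of the polynomials $g$, so the open cells have dense union. By Lemma~\ref{l:pieces}, on each open cell $f$ is a fixed simple root of a fixed piece.

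\begin{proposition}\label{p:upper}
Let $f\colon\RR^n\to\RR$ be convex and totally real, with all pieces of degree at most $D$. Then some algorithm of cost at most $c\log(2M(f))$ returns a point of $\partial f(x)$ for every $x\in\RR^n$, where $c$ depends only on $n$ and $D$.
\end{proposition}
\begin{proof}
For each piece $q$ and each $1\leq i\leq n$, form the resultant
\[
r_{q,i}(x,s)=\operatorname{Res}_t\big(q,\ s\,\partial_tq+\partial_{x_i}q\big).
\]
It has bounded degree. Suppose that no member of $\mathcal B_f$ vanishes at $x$. Then $r_{q,i}(x,\cdot)$ is a nonzero multiple of $\prod_\tau\big(s\,\partial_tq(x,\tau)+\partial_{x_i}q(x,\tau)\big)$, where $\tau$ ranges over the roots of $q(x,\cdot)$. These roots are real and simple, so $r_{q,i}$ is real-rooted. On an open cell where $f$ is a root of $q$, implicit differentiation gives $r_{q,i}(x,\partial_if(x))=0$.

Let $N\geq2$ be a bounded integer exceeding the degrees of all $r_{q,i}$ and of all polynomials $g$ in the cylindrical decomposition. For an input $x$, consider the arc
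\[
x(\delta)=x+\big(\delta,\delta^N,\ldots,\delta^{N^{n-1}}\big).
\]
Distinct monomials of degree less than $N$ in $x(\delta)-x$ are distinct powers of $\delta$. Hence no nonzero polynomial of degree less than $N$ vanishes identically on the arc. It follows that $x(\delta)$ lies in a single open cell $\sigma$ for all small $\delta>0$. The function $\delta\mapsto\nabla f(x(\delta))$ is semialgebraic, and it stays in a compact set because $f$ is locally Lipschitz. It therefore has a limit $v$ as $\delta\downarrow0$. Since $\partial f$ has closed graph, $v\in\partial f(x)$. The algorithm computes $v$ in three steps.

\emph{Step 1: find $\sigma$.} Suppose we know the cell of $\RR^{k-1}$ that eventually contains the first $k-1$ coordinates of $x(\delta)$. The statement
\[
x_k(\delta)<\xi_i(x_1(\delta),\ldots,x_{k-1}(\delta))\quad\text{for all small }\delta>0
\]
is a bounded formula in $x$. A binary search over $i$ finds the cell of $\RR^k$. The total cost for $k=1,\ldots,n$ is a bounded multiple of $\log(2M(f))$. The position in the tree now records $\sigma$, and with it the piece $q$ and the root index that describe $f$ on $\sigma$.

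\emph{Step 2: list candidates for each $v_i$.} Expand
\[
r_{q,i}(x(\delta),s)=\delta^\nu\,\widetilde r_x(s)+\text{higher powers of }\delta,\qquad\widetilde r_x\neq0 .
\]
By the choice of $N$, this is possible for every $x\in\RR^n$. Finding $\widetilde r_x$ takes boundedly many arithmetic operations and equality tests. By Hurwitz's theorem, $\widetilde r_x$ has only real roots, again for every $x\in\RR^n$. So Lemma~\ref{l:roots} lists these roots at bounded cost. Dividing $r_{q,i}(x(\delta),\partial_if(x(\delta)))=0$ by $\delta^\nu$ and letting $\delta\downarrow0$ shows that $v_i$ is on the list.

\emph{Step 3: select $v_i$.} On $\sigma$, the function $f$ is a fixed root of $q$. Hence the statement $s=\lim_{\delta\downarrow0}\partial_if(x(\delta))$ is expressed by a bounded formula in $(x,s)$. Test it on each candidate.
\end{proof}

\begin{theorem}[Exact linear minimization is no slower than projection]\label{t:main}
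For every $n\geq2$, there is a constant $c_n$ such that the following holds under Assumption~\ref{as:1} for every nonempty compact convex set $C\subset\RR^n$.
\begin{enumerate}
\item[(i)] $P<\infty$ if and only if $\psi$ is totally real. Likewise, $L(0)<\infty$ if and only if $h$ is totally real.
\item[(ii)] $L(0)\leq c_nP$.
\item[(iii)] If $P<\infty$, then any two of $P$, $L(0)$, $\log(2M(\psi))$, and $\log(2M(h))$ differ by a factor of at most $c_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item (i) follows from Propositions~\ref{p:lower} and~\ref{p:upper}. For the rest, assume that $P<\infty$, and write $\lesssim$ for inequality up to a factor depending only on $n$. By Proposition~\ref{p:degree}, Proposition~\ref{p:upper} applies to both $h$ and $\psi$ with $D=D_n$. Propositions~\ref{p:upper}, \ref{p:degree}, and~\ref{p:lower}, in that order, give
\[
L(0)\lesssim\log(2M(h))\lesssim\log(2M(\psi))\lesssim P .
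\]
This proves (ii).

For (iii), take the cylindrical decomposition of $\mathcal B_h$. Moreau's decomposition \cite{BC} gives $\psi(y)=\inf_x\big(h(x)+\frac12\|y-x\|^2\big)$. The open cells $\sigma$ have dense union, so
\[
\psi=\min_\sigma\psi_\sigma,\qquad\text{where}\quad\psi_\sigma(y)=\inf_{x\in\sigma}\Big(h(x)+\tfrac12\|y-x\|^2\Big).
\]
The graph of $\psi_\sigma$ is defined by a bounded formula and has empty interior. It therefore lies in the zero set of a nonzero polynomial of bounded degree, namely the product of the nonzero polynomials in its quantifier-free description. By Lemma~\ref{l:pieces}, every piece of $\psi$ divides one of these products. Counting cells gives $\log(2M(\psi))\lesssim\log(2M(h))$. With Propositions~\ref{p:upper} and~\ref{p:lower}, this yields
\[
P\lesssim\log(2M(\psi))\lesssim\log(2M(h))\lesssim L(0).\qedhere
\]
\end{proof}

\begin{remark}
The theorem is insensitive to how operations are priced. One may charge any fixed amount $\tau(k)\geq k$ for an eigenvalue. One may also count an operation on vectors of $\RR^n$ as a single step, as in \cite{W}. Only $c_n$ changes.

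Furthermore, the count of formal runs in Proposition~\ref{p:lower} remains valid if a real root of \emph{any} polynomial of degree $k$ may be extracted at cost $k$. So, on sets with $P<\infty$, such instructions speed up neither oracle by more than a factor depending on $n$.
\end{remark}

By Theorem~\ref{t:main}, the ratio $P/L(0)$ can exceed $c_n$ only when projection has no finite algorithm. The next two results show that many familiar sets have none. The covering argument in the first is familiar from the theory of taut embeddings \cite{CCJ}, and its last step follows Nomizu and Rodr\'iguez \cite{NR}.

\begin{corollary}[Smooth bodies]\label{c:ball}
If $C$ has nonempty interior, a boundary of class $C^2$, and $P<\infty$, then $C$ is a Euclidean ball.
\end{corollary}
\begin{proof}
The projection is $C^1$ outside $C$ \cite{Ho}, so $d$ is $C^2$ there. The complement of $\Omega$ in $\RR^n\setminus C$ is semialgebraic of dimension less than $n$. Hence we can choose a level set $S=\{d=\rho\}$, with $\rho>0$, such that $\dim(S\setminus\Omega)\leq n-2$.

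The map $\Phi(z,t)=z+tu(z)$ on $S\times\RR$ is proper, $C^1$, and semialgebraic. Its fiber over $y$ corresponds to the critical points of $\|\cdot-y\|^2$ on $S$. Its critical values are the points $z-u(z)/\kappa$, where $\kappa\neq0$ is a principal curvature at $z$. By Proposition~\ref{p:circles}, on $S\cap\Omega$ the differential of $z\mapsto z-u(z)/\kappa(z)$ annihilates the principal directions of $\kappa$. So the critical values form a closed semialgebraic set of dimension at most $n-2$. Its complement is connected, and the fibers of $\Phi$ have constant size there.

This size is two. Indeed, choose $w$ such that $\pm w$ are regular values of the Gauss map $u|_S$. Their preimages are convex and discrete, so $\scal{w}{\cdot}$ has exactly two critical points on $S$, both nondegenerate. Up to a constant, $\|\cdot-y\|^2/(2\|y\|)$ is $C^2$-close to $-\scal{w}{\cdot}$ whenever $\|y\|$ is large and $y/\|y\|$ is close to $w$. It then has two critical points as well.

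Suppose that two principal curvatures differ at some $z\in S$. For a suitable $t$, the Hessian $I+t\nabla^2d$ of $\frac12\|\cdot-\Phi(z,t)\|^2$ on $S$ at $z$ is nonsingular and indefinite. This saddle point persists for a nearby regular value $y$. Together with the minimum and the maximum, it gives three critical points, a contradiction.

So each point of $S$ has a single principal curvature $\kappa$. By Proposition~\ref{p:circles}, $\kappa$ is constant on each of the finitely many components of $S\cap\Omega$. By continuity it is constant on $S$. Hence $u(z)-\kappa z$ is constant on the compact hypersurface $S$, which is therefore a sphere. It follows that $C$ is a ball.
\end{proof}

\begin{corollary}[Sets with no finite projection algorithm]
We have $P=\infty$ for each of the following sets:
\begin{enumerate}
\item[(i)] full-dimensional ellipsoids other than balls, although these have $L(0)<\infty$;
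\item[(ii)] $\ell_p$ balls and Schatten $p$-balls, for $1<p<\infty$ and $p\neq2$;
\item[(iii)] the $k\times k$ correlation matrices, for $k\geq3$.
\end{enumerate}
Matrix spaces carry the Frobenius norm.
\end{corollary}
\begin{proof}
(i) Apply Corollary~\ref{c:ball}. Over the image of the unit ball under an invertible matrix $A$, the linear minimizer for $x\neq0$ is $-AA^\top x/\|A^\top x\|$.

The other items use the following observation. Suppose that $P<\infty$, that $C$ has nonempty interior, and that an open part $\Gamma$ of its boundary is an analytic hypersurface. The normal rays over $\Gamma$ fill an open set, on which $\proj_C$ is injective on each level set of $d$. On an arc of Proposition~\ref{p:circles}, $\proj_C(z)=z-d(z)u(z)$ is a constant multiple of $z$ plus a constant vector. Hence a dense set of points of $\Gamma$ lie on arcs of circles or lines contained in $\Gamma$.

(ii) Restricting the input to diagonal matrices, and then to two coordinates, reduces the claim to the planar $\ell_p$ ball. In an open quadrant, the curvature of its boundary is positive and analytic, and it tends to $0$ or $\infty$ at the axes. So it is constant on no arc.

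(iii) Padding the input with an identity block reduces the claim to $k=3$. The off-diagonal entries $(a,b,c)$ are Euclidean coordinates up to a common scale. The boundary lies on the cubic $1+2abc-a^2-b^2-c^2=0$. Let $\Gamma$ be the part of the boundary where $0<|a|,|b|,|c|<1$. Suppose that a line parametrized by $s$, or a circle parametrized by $\theta$, has an arc in $\Gamma$. Substitute it into the cubic. The coefficient of $s^3$, or of $e^{3i\theta}$, must vanish, which forces one coordinate, say $c$, to be constant. But for $0<|c|<1$, the section $a^2+b^2-2cab=1-c^2$ is a noncircular ellipse.
\end{proof}

\section{Conclusion}

\begin{remark}
Theorem~\ref{t:main} compares optimal complexities and does not give a practical oracle. The tree in Proposition~\ref{p:upper} is built for one set at a time. The constant $c_n$, which comes from quantifier elimination and the effective Positivstellensatz, is very large.
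\end{remark}

Woodstock \cite{W} also asks whether $P<L(0)$ can ever occur. Under Assumption~\ref{as:1}, Theorem~\ref{t:main} limits any such gap to a factor depending only on the dimension. Two questions remain open. The first concerns the growth of that factor. The second lies beyond the present method, since Proposition~\ref{p:circles} relies on total reality.

\begin{question*}
Can the constant in $L(0)\leq c_nP$ be taken polynomial in $n$?
\end{question*}

\begin{question*}
Does $L(0)\leq c_nP$ hold for all compact convex sets when square roots of arbitrary positive numbers are allowed?
\end{question*}

\begin{thebibliography}{99}
\small
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, Berlin, 2006.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, New York, 2017.

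\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem{Bu} P. B\"urgisser, The complexity of factors of multivariate polynomials, \emph{Found. Comput. Math.}, vol. 4, pp. 369--396, 2004.

\bibitem{CCJ} T. E. Cecil, Q.-S. Chi, and G. R. Jensen, On Kuiper's conjecture, arXiv:math/0512089.

\bibitem{CR} T. E. Cecil and P. J. Ryan, \emph{Geometry of Hypersurfaces}. Springer, New York, 2015.

\bibitem{CS} B. Chazelle and M. Sharir, An algorithm for generalized point location and its applications, \emph{J. Symbolic Comput.}, vol. 10, pp. 281--309, 1990.

\bibitem{CP} C. W. Combettes and S. Pokutta, Complexity of linear minimization and projection on some sets, \emph{Oper. Res. Lett.}, vol. 49, pp. 565--571, 2021.

\bibitem{Du} T. Duff, A Galois-theoretic complexity measure for solving systems of algebraic equations, arXiv:2503.17884, 2025.

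\bibitem{GH} P. Griffiths and J. Harris, Algebraic geometry and local differential geometry, \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol. 12, pp. 355--452, 1979.

\bibitem{Hi} D. Hilbert, \emph{Grundlagen der Geometrie}. Teubner, Leipzig, 1899.

\bibitem{Ho} R. B. Holmes, Smoothness of certain metric projections on Hilbert space, \emph{Trans. Amer. Math. Soc.}, vol. 184, pp. 87--100, 1973.

\bibitem{Hu} T. Hu, Robustness of the Frank--Wolfe method under inexact oracles and the cost of linear minimization, arXiv:2601.11548, 2026.

\bibitem{Hw} J.-M. Hwang, On the degrees of Fano four-folds of Picard number 1, \emph{J. Reine Angew. Math.}, vol. 556, pp. 225--235, 2003.

\bibitem{LPR} H. Lombardi, D. Perrucci, and M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, \emph{Mem. Amer. Math. Soc.}, vol. 263, no. 1277, 2020.

\bibitem{NR} K. Nomizu and L. Rodr\'iguez, Umbilical submanifolds and Morse functions, \emph{Nagoya Math. J.}, vol. 48, pp. 197--201, 1972.

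\bibitem{Pi} U. Pinkall, Curvature properties of taut submanifolds, \emph{Geom. Dedicata}, vol. 20, pp. 79--83, 1986.

\bibitem{Sc} G. Schmeisser, A real symmetric tridiagonal matrix with a given characteristic polynomial, \emph{Linear Algebra Appl.}, vol. 193, pp. 11--18, 1993.

\bibitem{Wi} S. Wiesendorf, Analyticity and tautness of smooth Dupin submanifolds, arXiv:2610.04679, 2026.

\bibitem{W} Z. Woodstock, High-precision linear minimization is no slower than projection, arXiv:2501.18454, 2025.

\bibitem{Ya} C.-K. Yap, Symbolic treatment of geometric degeneracies, \emph{J. Symbolic Comput.}, vol. 10, pp. 349--370, 1990.
\end{thebibliography}
\end{document}
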